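# Learning Randomly Perturbed DNF Formulas Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the learnability of DNF formulas from uniform random examples when the target is a slight perturbation of a worst-case formula. Take any $t$-term DNF over $n$ variables, and negate each occurrence of a literal independently with probability $\rho$. For any fixed $\rho\in(0,1/2]$ and $\varepsilon,\delta>0$, we give a $\mathrm{poly}(n,t)$-time algorithm which with probability $1-\delta$ learns the resulting formula to error $\varepsilon$. The terms may have any lengths and may overlap in any way. Earlier algorithms for random DNF require the variables of every term to be chosen uniformly at random, with $t\le\mathrm{poly}(n)$. In that fully random setting we also remove the bound on $t$: random DNF, monotone or not, can be learned exactly in time $\mathrm{poly}(n,t)$.

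**Key words and phrases:** PAC learning, uniform distribution, DNF formulas, smoothed analysis, semirandom models

## 1 Introduction

### 1.1 Motivation and background

A DNF formula is an OR of terms, each of which is an AND of literals. The problem of learning such formulas efficiently goes back to Valiant [15]. Under the uniform distribution, Jackson [7] solved it with membership queries. From random examples alone, Verbeurgt's algorithm [16] learns $t$-term DNF in time $n^{O(\log(t/\varepsilon))}$. Statistical Query algorithms need time $n^{\Omega(\log n)}$ for polynomial-size DNF, even at constant error [1].

Jackson and Servedio [9] therefore considered random targets. In their model the $t$ terms are drawn independently and uniformly from all terms of a length $k\approx\log t$. They learned such formulas to error $O(t^{-1/4})$ for $t=O(n^{3/2-\gamma})$, and their monotone counterparts to arbitrary error for $t=O(n^{2-\gamma})$. The monotone result was extended to every polynomial $t$ by Jackson, Lee, Servedio and Wan [8] and by Sellie [13]. The strongest result we know for the non-monotone model is Sellie's [14], which learns random $c\log n$-DNF exactly in polynomial time.

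These analyses depend on the random choice of *variables*. That choice makes any two terms nearly disjoint, and gives each term many inputs which satisfy it alone. They do not apply to formulas with heavily overlapping terms, with terms of different lengths, or with regions that are covered many times over.

Smoothed analysis asks whether much less randomness suffices. Kalai, Samorodnitsky and Teng [10] learned every DNF under a randomly perturbed product distribution (see also Feldman [3]), but there the examples are no longer uniform. For the different problem of refuting CNF formulas, Feige [2] perturbed the formula itself, by flipping a few literals of a worst-case instance (see also [6]). We know of no earlier polynomial-time learning algorithm for Feige's model.

### 1.2 Our results

Our main result, Theorem 3.9, is that *every* DNF becomes learnable from uniform examples once each literal is flipped with probability $\rho$. The algorithm achieves error $\varepsilon$ with probability $1-\delta$ in time

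$$n^{O(\rho^{-3}\log(1/\rho\varepsilon\delta))}\cdot(t/\varepsilon\delta)^{O(\log(1/\varepsilon\delta))}.$$

This is $\mathrm{poly}(n,t)$ for fixed $\rho,\varepsilon,\delta$. The exponent does depend on these three constants, and the hypothesis is not a DNF.

For the balanced parameter settings of [9] we obtain DNF hypotheses, in time $\mathrm{poly}(n,t)$ with an absolute exponent and with no upper bound on $t$.

- If the variable sets are arbitrary $k$-sets and only the signs are uniformly random, we achieve error $O((\log t)/\delta t)$ (Theorem 4.2).
- If the variable sets are random as well, we learn the target exactly, in both the monotone and non-monotone models (Theorem 4.4). This extends [8, 9, 13, 14] from polynomial to exponential $t$. It includes the average-case form of Lee's question about Talagrand DNF [11].

The main algorithm has two stages. The first explores the large Fourier coefficients of the target, changing a few variables at a time. Fourier coefficients were used to detect co-occurring variables in [8, 9], and a greedy search of this kind appears in [10]. Our analysis is different, because we cannot show that the other terms contribute little to a coefficient. We show instead that they can cancel the contribution of a term of length $w$ for at most $w$ of its $2^w$ sign patterns.

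Redundant terms may leave no trace, so the first stage can miss a large part of $f^{-1}(1)$. We prove that it nevertheless accounts for almost all of the *boundary* of $f$. The second stage labels a point by a weighted vote among the examples that can be reached from it without entering a discovered term.

Section 2 contains preliminaries. Section 3 treats smoothed DNF, Section 4 treats the random models, and Section 5 lists open problems.

## 2 Preliminaries

Points lie in $\{-1,1\}^n$ and are uniformly distributed unless stated otherwise. We write $x^j$ for $x$ with coordinate $j$ flipped, and $\log$ for $\log_2$. The Fourier coefficients of a function $u$ are $\hat u(C)=\mathbf E_x[u(x)\chi_C(x)]$, where $\chi_C(x)=\prod_{j\in C}x_j$. The *distance* between sets $B,C\subseteq[n]$ is $|B\triangle C|$.

The target is $f=T_1\vee\dots\vee T_t$. The term $T_i$ has a nonempty variable set $S_i$, length $w_i=|S_i|$ and signs $\sigma_i\in\{-1,1\}^{S_i}$. It is the $0/1$ indicator of $x_{S_i}=\sigma_i$.

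**Definition 2.1.** Let $0<\rho\le1/2$. A *$\rho$-smoothed DNF* has arbitrary fixed sets $S_1,\dots,S_t$, not necessarily distinct. Its signs $\sigma_{i,j}$ are independent, and each takes both values with probability at least $\rho$.

Flipping each literal of a fixed DNF with probability $\rho$ gives such a formula. Following [9], $\mathcal D_n^{t,k}$ is the model in which the $S_i$ are independent uniform $k$-sets and the signs are uniform. The model $\mathcal M_n^{t,k}$ is the same with all signs equal to $+1$.

For $D\subseteq[t]$ let $g_D=\prod_{l\notin D}(1-T_l)$. We abbreviate $g=g_\emptyset=1-f$ and $g_i=g_{\{i\}}$. We also write $I(y)=\{i:T_i(y)=1\}$.

### 2.1 Tail bounds

Besides the inequalities of Markov and Hoeffding, we use the following.

**Freedman's bound [5].** *Suppose a martingale $M_0,\dots,M_t$ has increments of magnitude at most $\beta$, and the sum of their conditional variances is always at most $V$. Then $\Pr[M_t\le M_0-a]\le\exp(-a^2/(2V+2\beta a))$ for $a>0$.*

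**The Paturi–Pudlák–Zane bound [12].** *Let $Z$ be the set of satisfying assignments of a CNF with clauses of length at most $K$. For $z\in Z$ let $s(z)=|\{j:z^j\notin Z\}|$. Then $\sum_{z\in Z}2^{s(z)/K}\le2^n$.*

### 2.2 The learning model

The learner is given the numerical parameters of the model and independent uniform examples $(x,f(x))$. It knows neither the sets $S_i$ nor the distribution of the signs. Success probabilities are over the target, the examples and the learner's coins. Our time bounds also cover evaluation of the hypothesis.

We use the standard *elimination* procedure [15, 16]. Given $N$ candidate terms and a tolerance $\beta$, draw $O(\beta^{-1}\log(N/\delta))$ examples and discard each candidate satisfied by a negative example. No term of $f$ is discarded. With probability at least $1-\delta/4$, every survivor $T$ has $\Pr_x[T(x)=1,\ f(x)=0]<\beta$.

## 3 Learning smoothed DNF

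### 3.1 Parameter settings

Throughout this section $f$ is $\rho$-smoothed and $\varepsilon,\delta\in(0,1/2)$. Put
$$\ell=\lceil\log(300/\varepsilon\delta)\rceil,\qquad \eta=2^{-\ell}.$$
Let $K$ be the least positive integer with $tK2^{-K}\le\eta$, and put $\theta=\eta/(2tK2^K)$. Let $w_0$ be the least positive integer with

$$\sum_{w>w_0}\frac{3w^3}{\rho}\,e^{-\rho^3w/8}\le\eta. \tag{3.1}$$

Then $\ell\le K=O(\log(t/\eta))$ and $w_0=O(\rho^{-3}\log(1/\rho\eta))$.

### 3.2 Properties of smoothed DNF

Let $p_i(y)=\Pr_f[T_i(y)=1]$ and $\lambda(y)=\sum_ip_i(y)$. Since $p_i(y)$ depends only on $\tau=y_{S_i}$, we also write it as $p_i(\tau)$, and then $\sum_\tau p_i(\tau)=1$. Flipping one coordinate of $y$ multiplies $p_i(y)$ by at least $\rho/(1-\rho)$. In particular, $\lambda(y^j)\ge\rho\lambda(y)$.

The first lemma says that, on a half-cube, flipping signs can simulate deleting terms.

**Lemma 3.1.** *Let $H$ be the indicator of a half-cube $\{z:z_j=b\}$. Let $D\subseteq[t]\setminus\{i\}$, with $j\in S_l$ for all $l\in D$. For any set $\mathcal E$ of functions,*
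$$\Pr_f[Hg_{D\cup\{i\}}\in\mathcal E]\le\rho^{-|D|}\Pr_f[Hg_i\in\mathcal E].$$

*Proof.* The event that $\sigma_{l,j}=-b$ for all $l\in D$ has probability at least $\rho^{|D|}$, and is independent of $g_{D\cup\{i\}}$. On this event $Hg_i=Hg_{D\cup\{i\}}$. □

The second lemma says that, on most of any region, no single sign pattern accounts for much of the expected coverage by a long term.

**Lemma 3.2.** *For every $X\subseteq\{-1,1\}^n$ and $\gamma>0$ there is a set $X^*\subseteq X$ with $\Pr[X\setminus X^*]\le\gamma$ such that, for all $i$ and $\tau$,*
$$\mathbf E_y\big[1_{X^*}(y)\,p_i(y)\,1[y_{S_i}=\tau]\big]\le\gamma^{-1}(1-\rho)^{w_i}\,\mathbf E[1_Xp_i].$$

*Proof.* Obtain $z$ from $y$ by flipping each coordinate independently with probability $\rho$, and let $(\mathsf Nu)(y)=\mathbf E[u(z)\mid y]$. Put $X^*=\{y\in X:\mathsf N1_X(y)\ge\gamma\}$ and $Y=X\setminus X^*$. The operator $\mathsf N$ multiplies $\chi_C$ by $(1-2\rho)^{|C|}\ge0$. Hence
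$$\Pr[Y]^2\le\mathbf E[1_Y\,\mathsf N1_Y]\le\mathbf E[1_Y\,\mathsf N1_X]\le\gamma\Pr[Y],$$
which proves the first assertion.

Let $d(z)$ be the Hamming distance from $z_{S_i}$ to $\tau$. The distribution of $(y,z)$ is symmetric, so
$$\gamma\,p_i(\tau)\Pr[y\in X^*,\,y_{S_i}=\tau]\le p_i(\tau)\Pr[z\in X,\,y_{S_i}=\tau]=(1-\rho)^{w_i}\,\mathbf E_z\Big[1_X(z)\,p_i(\tau)\Big(\frac{\rho}{1-\rho}\Big)^{d(z)}\Big].$$
Finally, $p_i(\tau)(\rho/(1-\rho))^{d(z)}\le p_i(z)$. □

### 3.3 Identifying sets of co-occurring variables

Call $C\subseteq[n]$ *heavy* if $|\hat g(C)|\ge\theta$. A *prefix* of a set $S$ consists of its $a$ smallest elements, for some $1\le a\le|S|$.

**Definition 3.3.** A set $S$ is *visible* if each of its prefixes is within distance 2 of a heavy set.

The next two lemmas hold for every DNF $f$ and every $\theta\in(0,1)$. Consider the following procedure, **Search**, whose input is a family of *seed* sets.

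1. Draw $O((n+\log(1/\delta))/\theta^2)$ examples. Estimates of coefficients $\hat g(C)$ are computed from this sample when needed.
2. Mark the seeds. Repeatedly mark any set that is within distance 5 of a marked set and whose estimate has magnitude at least $3\theta/4$. Abort if more than $4/\theta^2$ non-seeds are marked.
3. List all sets within distance 2 of a marked set.

**Lemma 3.4.** *Search takes time polynomial in $n$, $1/\theta$, $\log(1/\delta)$ and the number of seeds. With probability at least $1-\delta/4$ it does not abort, and it marks every heavy set within distance 5 of a marked set. In that event, if $\emptyset$ is a seed, it lists every visible set.*

*Proof.* By Hoeffding's bound, all $2^n$ estimates are accurate to within $\theta/4$ with the stated probability. Heavy sets then pass the test. Marked non-seeds have $|\hat g(C)|\ge\theta/2$, so by Parseval's identity there are at most $4/\theta^2$ of them.

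If $S$ is visible, choose a heavy set within distance 2 of each prefix. The first of these is within distance 3 of $\emptyset$, and consecutive ones are within distance 5. So all are marked, and $S$ is listed. □

For a function $u$ and a prefix $B$ of $S$, define $\tau^B\in\{-1,1\}^S$ by
$$\tau^B_v=\operatorname{sign}\big(\hat u(B)\,\hat u(B\triangle\{v\})\big),$$
with $\operatorname{sign}(0)=1$. Let $\mathrm{Pin}(u,S)$ be the set of these at most $|S|$ patterns. We now show that invisibility either pins the signs of some term to such a short list, or confines the input to a very small set.

**Lemma 3.5.** *Suppose that $I(y)\neq\emptyset$ and no $S_i$ with $i\in I(y)$ is visible. Let $H$ be the constant 1 or the indicator of a half-cube $\{z:z_j=y_j\}$. Then there are $i\in I(y)$ and $D\subseteq I(y)\setminus\{i\}$ such that $u=Hg_{D\cup\{i\}}$ satisfies one of the following:*

- **(P)** $y_{S_i}\in\mathrm{Pin}(u,S_i)$;
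- **(L)** $u(y)=1$ *and* $\mathbf E_z\big[u(z)\,1[z_{S_i}=y_{S_i}]\big]\le2^{|D|+1}\theta$.

*Proof.* Write $I(y)=\{i_1,\dots,i_m\}$ and $u_a=Hg_{\{i_1,\dots,i_a\}}$, so that $Hg=u_0\le u_1\le\dots\le u_m$. Let $\mu_a=\mathbf E[u_a-u_0]$.

Suppose first that $\mu_a-\mu_{a-1}\ge\mu_{a-1}+\theta$ for some $a$, and put $i=i_a$. Since $S_i$ is not visible, it has a prefix $B$ with no heavy set within distance 2. The coefficient $\hat u_0(C)$ is either $\hat g(C)$ or $(\hat g(C)+y_j\hat g(C\triangle\{j\}))/2$. So every $C$ within distance 1 of $B$ has $|\hat u_0(C)|<\theta$, and hence $|\hat u_{a-1}(C)|<\theta+\mu_{a-1}$.

The difference $u_a-u_{a-1}=u_aT_i$ is supported on $\{z:z_{S_i}=y_{S_i}\}$. For $C\subseteq S_i$ we therefore have
$$\hat u_a(C)=\hat u_{a-1}(C)+(\mu_a-\mu_{a-1})\chi_C(y).$$
It follows that $\hat u_a(C)$ is nonzero with sign $\chi_C(y)$ when $C=B$, and when $C=B\triangle\{v\}$ with $v\in S_i$. Thus $\tau^B=y_{S_i}$, and (P) holds with $D=\{i_1,\dots,i_{a-1}\}$.

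Otherwise $\mu_a<2\mu_{a-1}+\theta$ for all $a$, so $\mu_m<2^m\theta$. Take $i=i_m$ and $D=I(y)\setminus\{i\}$. Then $u_m(y)=1$. Since $u_0T_i=0$, we also have $\mathbf E[u_mT_i]\le\mu_m$. This is (L). □

Call $T_i$ *accessible* if $w_i\le K$ and, in addition, either $w_i\le w_0$ or $S_i$ is visible. Call a pair $(y,j)$ *hidden* if $f(y)=1$, $f(y^j)=0$, and $y$ satisfies no accessible term. Let
$$\Lambda(f)=\sum_{j=1}^n\Pr_y[(y,j)\text{ is hidden}].$$
The following is our main structural lemma.

**Lemma 3.6.** $\mathbf E_f[\Lambda(f)]\le3\eta$.

*Proof.* If $(y,j)$ is hidden, then $j\in S_i$ for every $i\in I(y)$. The hidden pairs for which $y$ satisfies a term longer than $K$ therefore contribute at most
$$\sum_{i:\,w_i>K}w_i2^{-w_i}\le tK2^{-K}\le\eta.$$

For any other hidden pair, each $i\in I(y)$ has $w_0<w_i\le K$, and $S_i$ is not visible. Apply Lemma 3.5, with $H$ the indicator of $\{z:z_j=y_j\}$, to obtain $i$ and $D$. For $w=w_i$ define
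$$L_w=\rho^2w/4,\qquad X_w=\{y:\lambda(y)\le L_w\},\qquad\gamma_w=e^{-\rho w/2}.$$
Let $X_w^*$ be given by Lemma 3.2. These sets do not depend on the draw of the signs. We fix $w$ and bound the expected contribution of four cases. In each case we sum over all $i$ with $w_i=w$ and all $j\in S_i$.

**Case 1: $y\notin X_w$.** By independence of the terms,
$$\Pr_f[T_i(y)=1,\ f(y^j)=0]\le p_i(y)\prod_{l\ne i}(1-p_l(y^j))\le p_i(y)\,e^{1-\rho\lambda(y)}.$$
The sum over $i$ and $j$ is at most
$$w\lambda(y)e^{1-\rho\lambda(y)}\le(2w/\rho)e^{-\rho\lambda(y)/2}\le(2w/\rho)e^{-\rho^3w/8}.$$

**Case 2: $y\in X_w\setminus X_w^*$.** Using only $T_i(y)=1$, we get a contribution of at most $wL_w\gamma_w$.

For the remaining cases, fix $i$, $j$, a point $y\in X_w^*$ and a size $d=|D|$. Each of (P) and (L) has the form $Hg_{D\cup\{i\}}\in\mathcal E$, where $\mathcal E$ depends only on $i,y,d$. The function $g_{D\cup\{i\}}$ is independent of the terms indexed by $D\cup\{i\}$. Those terms must all contain variable $j$ and be satisfied by $y$. By Lemma 3.1, the probability that some $D$ of size $d$ qualifies is at most

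$$\sum_{|D|=d}p_i(y)\prod_{l\in D}p_l(y)\cdot\rho^{-d}\Pr_f[Hg_i\in\mathcal E]\ \le\ \frac{(L_w/\rho)^d}{d!}\,p_i(y)\Pr_f[Hg_i\in\mathcal E]. \tag{3.2}$$

The last event no longer involves $D$. We average (3.2) over $y$, and exchange this average with the one over $f$.

**Case 3: $y\in X_w^*$ and (P) holds.** With $f,i,j$ fixed, $Hg_i$ is one of two functions, according to the value of $y_j$. So (P) confines $y_{S_i}$ to a fixed list of at most $2w$ patterns. Apply Lemma 3.2 to each pattern, and sum (3.2) over $d$, $j$ and $i$. The contribution is at most
$$e^{L_w/\rho}\cdot w\cdot2w\,\gamma_w^{-1}(1-\rho)^w\,\mathbf E[1_{X_w}\lambda]\le2w^2L_w\,e^{-\rho w/4}.$$

**Case 4: $y\in X_w^*$ and (L) holds.** Fix $f$ and let $m(\tau)=\mathbf E_z[g_i(z)1[z_{S_i}=\tau]]$. Since $j\in S_i$, condition (L) for $Hg_i$ says that $g_i(y)=1$ and $m(y_{S_i})\le2^{d+1}\theta$. Hence
$$\mathbf E_y\big[p_i(y)\,1[Hg_i\in\mathcal E]\big]=\sum_{\tau:\,m(\tau)\le2^{d+1}\theta}p_i(\tau)m(\tau)\le2^{d+1}\theta.$$
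Summing (3.2) over $d$ and $j$ gives at most $2w\theta e^{2L_w/\rho}\le2K2^K\theta$ for each $i$. Over all terms of all lengths, this case contributes at most $2tK2^K\theta=\eta$.

For each $w$, Cases 1–3 together contribute at most $(3w^3/\rho)e^{-\rho^3w/8}$. By (3.1), their total over $w>w_0$ is at most $\eta$. □

### 3.4 Forming a hypothesis from the boundary

Run Search with the single seed $\emptyset$. Take as candidates all terms of length at most $K$ whose variable set is listed or has size at most $w_0$. If there are $N$ candidates, run elimination with tolerance $\varepsilon/2N$. Let $Z$ be the set of points that satisfy no survivor. This set is defined by a known CNF with clauses of length at most $K$. With probability at least $1-\delta/2$,

$$\text{no point of $Z$ satisfies an accessible term, and }\Pr_x[x\notin Z,\ f(x)=0]\le\varepsilon/2. \tag{3.3}$$

It remains to predict $f$ on $Z$.

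**Scans.** Let $\pi$ be an ordering of $[n]$. The *scan* from $x\in Z$ is a random sequence $x=z_0,z_1,\dots,z_n$ in $Z$. Step $m$ is *blocked* if flipping coordinate $\pi(m)$ of $z_{m-1}$ would leave $Z$, and then $z_m=z_{m-1}$. Otherwise that coordinate is flipped with probability $1/2$.

Below, $x$ is uniform on the whole cube, and the scan is run only if $x\in Z$. Each step is a symmetric stochastic matrix on $Z$. So for every $\pi$, $m$ and $z\in Z$,

$$\Pr[x\in Z,\ z_m=z]=2^{-n}. \tag{3.4}$$

**Lemma 3.7.** *If (3.3) holds, then $\Pr[x\in Z,\ f(z_n)\ne f(x)]\le\Lambda(f)$ for every $\pi$.*

*Proof.* By (3.4), the step on coordinate $j$ changes the value of $f$ with probability
$$\tfrac12\Pr_z[z,z^j\in Z,\ f(z)\ne f(z^j)]=\Pr_y[y,y^j\in Z,\ f(y)=1,\ f(y^j)=0].$$
Every pair $(y,j)$ counted on the right is hidden. Now sum over $j$. □

We next show that few steps are blocked. This will imply that the scan spreads over an inverse-polynomial fraction of the cube.

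**Lemma 3.8.** *For uniformly random $\pi$, the probability that $x\in Z$ and more than $11K\ell$ steps are blocked is at most $6\eta$.*

*Proof.* Define $s(z)$ as in Section 2.1, and put $s=0$ outside $Z$. We have $v\le2^v$ for all $v$, and $v\le2\cdot2^{v/2}\le2\eta2^v$ for $v>2\ell$. With $v=s/K$, the Paturi–Pudlák–Zane bound gives

$$\mathbf E[s]\le K,\qquad\mathbf E\big[s\cdot1[s>2K\ell]\big]\le2\eta K. \tag{3.5}$$

Just before step $m$ there are $r=n-m+1$ unvisited coordinates. Let $s_m$ be the number of them whose flip takes $z_{m-1}$ out of $Z$. Call the step *ordinary* if $r>\eta n$ and $s_m\le4K\ell r/n+\ell$.

Reveal $\pi$ as the scan proceeds. Given the past, step $m$ is blocked with probability $s_m/r$. So it is both ordinary and blocked with conditional probability at most $q_m$, where $q_m=4K\ell/n+\ell/r$ if $r>\eta n$, and $q_m=0$ otherwise. Note that
$$\sum_mq_m\le4K\ell+\ell(1+\ell)\le6K\ell.$$
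The number $A$ of ordinary blocked steps thus satisfies $\mathbf E[2^A]\le\prod_m(1+q_m)\le2^{9K\ell}$. Hence $\Pr[A>10K\ell]\le\eta$.

Now consider the blocked steps that are not ordinary. By (3.4), $\pi$ remains uniform when we condition on $z_{m-1}=z$, and step $m$ is then blocked with probability $s(z)/n$. We split the expected number of these steps into three parts, using (3.5) for each.

- Steps with $r\le\eta n$ contribute at most $\eta K$.
- Steps with $s(z_{m-1})>2K\ell$ contribute at most $2\eta K$.
- For the rest, condition on $z_{m-1}=z$ and on a value of $\pi(m)$ that blocks the step. Any $a$ other coordinates are all unvisited with probability at most $(r/n)^a$. Expanding $2^{s_m-1}$ as a count of subsets gives $\mathbf E[2^{s_m}]\le2(1+r/n)^{s(z)}\le2\cdot2^{4K\ell r/n}$. So the step fails to be ordinary with probability at most $2\eta$. These steps contribute at most $2\eta K$.

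The total is at most $5\eta K$. More than $K$ such steps therefore occur with probability at most $5\eta$. □

**The hypothesis.** A scan from $x$ that ends at $y$ must pass through the *hybrids* of $x$ and $y$. The $m$th hybrid agrees with $y$ on $\pi(1),\dots,\pi(m)$ and with $x$ elsewhere. If some hybrid lies outside $Z$, the scan cannot end at $y$. Otherwise it ends at $y$ with probability exactly $2^{b(x,y)-n}$, where $b(x,y)$ is the number of blocked steps along the hybrids. Define the efficiently computable weight
$$W(x,y)=\begin{cases}2^{b(x,y)}&\text{if all hybrids lie in $Z$ and }b(x,y)\le11K\ell,\\0&\text{otherwise.}\end{cases}$$

The algorithm chooses $\pi$ at random and draws $M=O(2^{22K\ell}(n+\log(1/\delta)))$ fresh examples $y^{(1)},\dots,y^{(M)}$. Its hypothesis has $h(x)=1$ if and only if
$$x\notin Z\qquad\text{or}\qquad\frac1M\sum_{a=1}^MW(x,y^{(a)})\big(2f(y^{(a)})-1\big)>0. \tag{3.6}$$

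This gives our main result.

**Theorem 3.9.** *Let $0<\rho\le1/2$ and $\varepsilon,\delta\in(0,1/2)$. Let $f$ be any $\rho$-smoothed $t$-term DNF over $n$ variables. From uniform random examples, the above algorithm with probability at least $1-\delta$ outputs a hypothesis $h$ with $\Pr_x[h(x)\ne f(x)]\le\varepsilon$. Its running time is*
$$n^{O(\rho^{-3}\log(1/\rho\varepsilon\delta))}\cdot(t/\varepsilon\delta)^{O(\log(1/\varepsilon\delta))}.$$

*Proof.* Given $Z$ and $\pi$, let $\Lambda'$ be the probability that $x\in Z$ and more than $11K\ell$ steps are blocked. Lemmas 3.6 and 3.8 give $\mathbf E[\Lambda(f)+\Lambda']\le9\eta$. Therefore $\Lambda(f)+\Lambda'\le\varepsilon/8$, except with probability $72\eta/\varepsilon\le\delta/4$. Assume that this bound and (3.3) both hold.

For $x\in Z$, let $q(x)$ be the probability that the scan from $x$ has more than $11K\ell$ blocked steps or has $f(z_n)\ne f(x)$. By Lemma 3.7, $\mathbf E[1_Z\,q]\le\varepsilon/8$. So $\Pr[x\in Z,\ q(x)>1/4]\le\varepsilon/2$. At every other $x\in Z$,
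$$(2f(x)-1)\,\mathbf E_y\big[W(x,y)(2f(y)-1)\big]\ge1-2q(x)\ge\tfrac12.$$

Since $0\le W\le2^{11K\ell}$, Hoeffding's bound shows that with probability at least $1-\delta/4$, the average in (3.6) is within $1/4$ of its mean for all $x\in Z$. Then $h(x)=f(x)$ whenever $x\in Z$ and $q(x)\le1/4$. By (3.3), the points outside $Z$ add at most $\varepsilon/2$ to the error.

The failure probabilities sum to at most $\delta$. The running time is $n^{O(w_0)}2^{O(K\ell)}$, which is the stated bound. □

## 4 Random DNF with any number of terms

### 4.1 Interesting parameter settings

We use the balance condition of [9], without its restriction to polynomial $t$.

**Definition 4.1.** A pair $(k,t)$ is *$\alpha$-interesting* for a model if $\alpha\le\Pr_{f,x}[f(x)=1]\le1-\alpha$.

In this section $\alpha>0$ is fixed. Constant factors may depend on $\alpha$, but exponents of running times do not. A union bound gives $t\ge\alpha2^k$, so $2^{O(k)}=\mathrm{poly}(t)$.

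When the signs are uniform, $\Pr_f[f(x)=0]=(1-2^{-k})^t$ for any choice of $k$-sets. In that case $\lambda=t2^{-k}\le\ln(1/\alpha)$.

### 4.2 Arbitrary variable sets

**Theorem 4.2.** *Let $S_1,\dots,S_t$ be arbitrary $k$-sets with independent uniform signs, where $(k,t)$ is $\alpha$-interesting. In time $\mathrm{poly}(n,t,\log(1/\delta))$ one can output a $k$-DNF which, with probability at least $1-\delta$, has error $O(k/\delta t)$.*

*Proof.* Run Search with seed $\emptyset$ and $\theta=4^{-k}$. Run elimination with tolerance $2^{-k}/N$ on the $N$ terms whose variable sets are listed $k$-sets. Output the OR of the survivors. With probability at least $1-\delta/2$, the false positives have measure at most $2^{-k}$, and every false negative $y$ satisfies the hypothesis of Lemma 3.5.

Apply that lemma with $H=1$, and fix $i$ and a set $D$ of size $d$. For every $y$, the terms indexed by $D\cup\{i\}$ are all satisfied with probability $2^{-k(d+1)}$, independently of $g_{D\cup\{i\}}$. For fixed $g_{D\cup\{i\}}$, a uniform $y$ satisfies (P) with probability at most $k2^{-k}$. It satisfies (L) with probability at most $2^k\cdot2^{d+1}\theta$.

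The expected measure of the points satisfying the hypothesis of Lemma 3.5 is thus at most
$$\sum_{d\ge0}\frac{\lambda^{d+1}}{d!}\,(k+2^{d+1})\,2^{-k}=\lambda\big(ke^\lambda+2e^{2\lambda}\big)2^{-k}=O(k/t).$$
Markov's inequality completes the proof. □

### 4.3 Properties of random DNF

From now on $f$ is drawn from $\mathcal D_n^{t,k}$ or $\mathcal M_n^{t,k}$, the pair $(k,t)$ is $\alpha$-interesting for that model, and $o(1)$ refers to $k\to\infty$. Put $\zeta=\alpha3^{-k-1}/(4n)$. Part (i) below is a unique-satisfaction property like those in [9]. Part (ii) is of the kind called resilience in [4].

**Lemma 4.3.** *If $k\le n/1024$, then both of the following hold with probability $1-o(1)$.*

1. *For every $i$, $\Pr_x[I(x)=\{i\}]\ge\zeta$.*
2. *Every term $T$ of length $k$ that is not a term of $f$ has $\Pr_x[T(x)=1,\ f(x)=0]\ge\zeta$.*

*Proof.* For $\mathcal D_n^{t,k}$ let $\Omega$ be the whole cube. For $\mathcal M_n^{t,k}$ let $\Omega$ consist of the points with exactly $\lfloor n/2-\sqrt{n\ln(2/\alpha)}\rfloor$ coordinates equal to $+1$. In both models, a random term is satisfied with the same probability $p$ at all $x\in\Omega$, and $(1-p)^t\ge\alpha/2$. In the monotone model this holds because $\Pr_f[f(x)=0]$ is nonincreasing in the weight of $x$, and the points of smaller weight have measure at most $\alpha/2$.

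For large $n$, the measure of $\Omega$ is at least $1/n$. Given any $2k+1$ or fewer coordinates of a uniform point of $\Omega$, each further coordinate takes each value with probability between $1/3$ and $2/3$. In particular $p\ge3^{-k}$. Since $tp\le\ln(2/\alpha)$, we get $t=O(3^k)$.

The probability that some two terms share more than $k/2$ variables is at most $t^22^k(k/n)^{k/2}=O((18/32)^k)$. Call a term *$R$-far* if at least $k/5$ of its variables lie outside $R$. When no two terms share more than $k/2$ variables and $k\ge10$, at most one term fails to be $R$-far for any given $R$ with $|R|\le k+1$.

We claim that with probability $1-o(1)$, the following holds for every subcube $Q$ that fixes a set $R$ of at most $k+1$ variables:

$$\text{the points of $Q$ that satisfy no $R$-far term have measure at least }\zeta. \tag{4.1}$$

**Case 1: $n\ge10^k$.** The terms are pairwise disjoint, except with probability $t^2k^2/n=o(1)$. This also shows that $(1-2^{-k})^t\ge\alpha-o(1)$. For disjoint terms, at most $k+1$ of them meet $R$. So the points in (4.1) form at least a fraction $(1-2^{-k})^t(1-2^{-k/5})^{k+1}\ge\alpha/4$ of $Q$.

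**Case 2: $n<10^k$.** There are $2^{O(k^2)}$ choices of $Q$. Fix one, and let $F_l$ be the fraction of $Q\cap\Omega$ that satisfies no $R$-far term among $T_1,\dots,T_l$. By symmetry, the probability $p'\le p$ that a random term is $R$-far and satisfied by $x$ is the same for all $x\in Q\cap\Omega$. Thus $(1-p')^{t-l}F_l$ is a martingale, and its initial value is at least $\alpha/2$.

The drop $F_{l-1}-F_l$ lies in $[0,\beta]$, where $\beta=(2/3)^{k/5}$, and has conditional mean at most $p$. So the martingale increments have magnitude at most $\beta$, and their conditional variances sum to at most $\beta tp=O(\beta)$. Freedman's bound gives $\Pr[F_t\le\alpha/4]\le\exp(-\Omega(1/\beta))$, which permits a union bound over $Q$. Since $Q\cap\Omega$ has measure at least $3^{-k-1}/n$, the claim follows.

For (i), apply (4.1) to the subcube $T_i$. All other terms are $S_i$-far.

For (ii), let $S$ be the variable set of $T$. If all terms are $S$-far, take $Q=T$. Otherwise let $T_i$ be the unique exception. If $S_i=S$, then $T_i$ vanishes on $T$, and we again take $Q=T$. If $S_i\neq S$, obtain $Q$ from $T$ by fixing one variable of $S_i\setminus S$ so as to falsify $T_i$. The term $T_i$ is still not $R$-far, so it remains the only exception. In each case $f$ vanishes on the points counted in (4.1). □

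### 4.4 Reconstructing the target exactly

**Theorem 4.4.** *Let $f$ be drawn from $\mathcal D_n^{t,k}$ or $\mathcal M_n^{t,k}$, where $(k,t)$ is any $\alpha$-interesting pair. In time $\mathrm{poly}(n,t)$ one can output a $k$-DNF that is equivalent to $f$ with probability $1-o(1)$ as $k\to\infty$.*

*Proof.* If $k>n/1024$, then $2^{O(n)}=\mathrm{poly}(t)$. A sample of size $2n2^n$ reveals the whole truth table with probability $1-o(1)$, and we output the OR of all implicants of length $k$. So assume $k\le n/1024$.

Put $\theta=\zeta/2$ and $\Gamma=2^ktk/\zeta^2$. Let $s\le k$ be least with $\binom ns\ge\Gamma$, and put $s=k$ if there is no such value. Run Search with $\delta=2^{-k}$, taking all $s$-sets as seeds. There are at most $n\Gamma=\mathrm{poly}(n,t)$ seeds. We claim that every $S_i$ is listed with probability $1-o(1)$. This is immediate if $s=k$, so suppose $s<k$.

For the analysis, order each $S_i$ at random, and let $B_{i,m}$ consist of its first $m$ elements. This is a uniform $m$-set, independent of $g_i$. By Parseval's identity, for $s\le m\le k$,
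$$\mathbf E\big[\hat g_i(B_{i,m})^2\big]\le\binom nm^{-1}\le\frac1\Gamma.$$
By Markov's inequality, all of these at most $tk$ coefficients have magnitude below $\zeta/2$, except with probability $4\cdot2^{-k}$.

The function $g_i-g$ is the indicator of $I(x)=\{i\}$, and $\chi_{B_{i,m}}$ is constant on its support. Lemma 4.3(i) therefore gives $|\hat g_i(B_{i,m})-\hat g(B_{i,m})|\ge\zeta$. So every $B_{i,m}$ with $m\ge s$ is heavy. By Lemma 3.4, Search marks $B_{i,s},\dots,B_{i,k}=S_i$, which proves the claim.

Finally, run elimination with tolerance $\zeta$ on all terms whose variable sets are listed $k$-sets. By Lemma 4.3(ii), with probability $1-o(1)$ the survivors are exactly the terms of $f$. □

## 5 Future work

The exponent in Theorem 3.9 depends on $\varepsilon$ and $\delta$, and it would be interesting to find the best dependence. For Statistical Query algorithms, some dependence on $\delta$ is necessary. The DNF for a parity of $r$ variables is left unchanged with the constant probability $(1-\rho)^{r2^{r-1}}$, and such parities require time $n^{\Omega(r)}$ in that model [1].

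We also do not know whether smoothed DNF can be learned in polynomial time with DNF hypotheses, or whether Theorem 4.2 can be made exact. Finally, Section 3 relies on random signs, so a smoothed result that preserves monotonicity would need a different perturbation.
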